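# A Short Proof of the Almost Sure Convergence of Two Time-Scale Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tadić's two theorems on the almost sure convergence of two time-scale stochastic approximation with additive noise are given short, self-contained proofs under their original assumptions. The convergence of both recursions is obtained from one lemma on real sequences. For the fast recursion, the lemma is applied to a Lyapunov function of a single frozen ODE minus a distance penalty. For the slow recursion, it is applied to the given Lyapunov function plus a small bump. Each application needs only a one-step estimate. No interpolated trajectories, tracking estimates over time intervals or chain recurrence are used.**

***Index Terms*— Two time-scale stochastic approximation, almost sure convergence, Kushner-Clark condition, Lyapunov functions.**

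## I. Introduction

This paper gives an elementary proof that two time-scale stochastic approximation converges whenever its states remain bounded. An algorithm of this kind couples two noisy recursions whose step sizes have a ratio tending to zero. The fast state should approach an equilibrium determined by the slow state, and the slow state should approach the zeros of the resulting reduced vector field. Borkar [3] proved this for martingale-difference noise and a globally asymptotically stable slow equilibrium. Tadić [12, Theorem 1] allows Kushner-Clark noise and a general set of slow equilibria, subject to a Sard-type condition on a Lyapunov function. A companion result [12, Theorem 2] drops that condition in exchange for stronger assumptions on the step sizes, the noise and the fast ODE. For the proofs, [12] refers to a separate manuscript, which I have not seen.

The established approach to such results is the ODE method [1], [4], [8], [10]. On each time scale, it interpolates the states, compares them with an ODE over time intervals, and then studies the possible limit sets. The martingale approach [6], [13] is more direct, but it requires moment conditions and a unique slow equilibrium, so it covers neither theorem.

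Here, both theorems are proved in full, with the numbering and assumption labels of [12]. The applications to non-additive noise in [12] are not revisited. Section II treats vanishing noise and contains the main argument. Section III deduces Theorem 1 by a change of variables. These two sections need only calculus and the existence, uniqueness and Lipschitz dependence on initial data of ODE solutions. Section IV adds one martingale estimate to obtain Theorem 2.

## II. Algorithms with Vanishing Noise

Throughout the paper, the states $x_n\in R^p$, $y_n\in R^q$ satisfy

$$x_{n+1}=x_n+\alpha_{n+1}\big(f(x_n,y_n)+u_{n+1}\big),\quad n\ge 0,\tag{1}$$

$$y_{n+1}=y_n+\beta_{n+1}\big(g(x_n,y_n)+v_{n+1}\big),\quad n\ge 0.\tag{2}$$

The step sizes $\alpha_n,\beta_n$ are positive numbers, and $f,g$ are locally Lipschitz. The initial state and the noise $u_n,v_n$ are random, and the noise may depend on the past states in any way.

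The assumptions on the step sizes and on stability are as follows. The noise assumption A2 is postponed to Section III.

**A1:** $\alpha_n\to0$, $\beta_n\to0$, $\alpha_n/\beta_n\to0$, and $\sum_n\alpha_n=\sum_n\beta_n=\infty$.

**A3:** For each $x$, the ODE $dy/dt=g(x,y)$ has a globally asymptotically stable equilibrium $\psi(x)$. The map $\psi$ is locally Lipschitz.

Write $h(x)=f(x,\psi(x))$ and $E_*=\{x:h(x)=0\}$. For a differentiable $U:R^p\to R$, write $\dot U(x)=\nabla^TU(x)h(x)$.

**A4:** Some differentiable $U:R^p\to R$ has the following properties:

(i) $\nabla U$ is locally Lipschitz;

(ii) $\dot U<0$ on $E_*^c$;

(iii) $U(E_*)\cap U(E_*^c)$ is a Lebesgue null set.

In A3, global asymptotic stability means that $\psi(x)$ is Lyapunov stable and attracts every solution. No uniformity in $x$ is assumed.

The following deterministic statement underlies both theorems.

**Proposition 1:** Assume A1, A3 and A4(i), (ii). Consider a sample path on which the states are bounded and $u_n\to0$, $v_n\to0$. Let $L$ be the set of limit points of $\{x_n\}$. Then:

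(a) $\|y_n-\psi(x_n)\|\to0$;

(b) if $U(L\cap E_*)\cap U(E_*^c)$ has empty interior, then $d(x_n,E_*)\to0$.

Both parts rest on the fact that a sequence with small increments cannot keep returning to a level near which it drifts downwards.

**Lemma 1:** Let $\gamma_n>0$ and $\sum_n\gamma_n=\infty$. Let $c\in R$ be a limit point of a real sequence $\{s_n\}$ with $s_{n+1}-s_n\to0$. Then, along some subsequence of indices,

$$s_n\to c,\qquad \liminf\frac{s_{n+1}-s_n}{\gamma_{n+1}}\ge0.$$

*Proof:* Otherwise, there are $\delta>0$ and $N$ such that, for $n\ge N$,

$$|s_n-c|\le2\delta\ \Longrightarrow\ s_{n+1}\le s_n-\delta\gamma_{n+1}.$$

Increase $N$ so that $|s_N-c|\le\delta$ and $|s_{n+1}-s_n|\le\delta$ for $n\ge N$. Since $\sum_n\gamma_n=\infty$, the sequence decreases from $s_N$ until it falls below $c-2\delta$. After that it never exceeds $c-\delta$: a step from below $c-2\delta$ has size at most $\delta$, and a step from $[c-2\delta,c-\delta]$ goes down. Thus $c$ is not a limit point, a contradiction. ∎

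*Proof of Proposition 1(a):* Let $(\bar x,\bar y)$ be a limit point of $\{(x_n,y_n)\}$. Since the states are bounded and $\psi$ is continuous, it suffices to show that $\bar y=\psi(\bar x)$. Let $\phi_t$ be the flow of $dy/dt=g(\bar x,y)$. Fix $\varepsilon>0$ and put

$$V(y)=\sup_{t\ge0}\,e^t\max\big\{\|\phi_t(y)-\psi(\bar x)\|-\varepsilon,\ 0\big\}.$$

This function is finite and locally Lipschitz. Indeed, by stability, there is an open ball $D$ about $\psi(\bar x)$ such that solutions starting in $D$ stay within $\varepsilon$ of $\psi(\bar x)$. By attraction, every $y$ has a compact neighborhood which some $\phi_T$ maps into $D$. On that neighborhood the supremum can be restricted to $t\in[0,T]$, and the corresponding maps $\phi_t$ have a common Lipschitz constant.

The definition gives $V(\phi_t(y))\le e^{-t}V(y)$. Also, $\phi_t(y)=y+tg(\bar x,y)+o(t)$ as $t\to0$, uniformly on bounded sets. Hence, by (2) and the Lipschitz continuity of $g$ and $V$ on bounded sets, there is a constant $K>0$ such that

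$$\begin{aligned}V(y_{n+1})&\le V(\phi_{\beta_{n+1}}(y_n))+K\beta_{n+1}\|x_n-\bar x\|+o(\beta_{n+1})\\&\le(1-\beta_{n+1})V(y_n)+K\beta_{n+1}\|x_n-\bar x\|+o(\beta_{n+1}).\end{aligned}\tag{3}$$

The quantity $\|x_n-\bar x\|$ need not be small, but it changes by only $O(\alpha_{n+1})=o(\beta_{n+1})$ in one step. Therefore, for

$$s_n=V(y_n)-K\|x_n-\bar x\|,\tag{4}$$

inequality (3) becomes

$$\frac{s_{n+1}-s_n}{\beta_{n+1}}\le-s_n+o(1).$$

The increments of $\{s_n\}$ tend to zero, and $V(\bar y)$ is one of its limit points. Lemma 1 gives $V(\bar y)\le0$, so $\|\bar y-\psi(\bar x)\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows. ∎

*Proof of Proposition 1(b):* By (a), $x_{n+1}-x_n=\alpha_{n+1}(h(x_n)+o(1))$. It suffices to show that $L\subseteq E_*$, so suppose that $\bar x\in L\setminus E_*$. Choose a smooth function $\chi$ with compact support in the open set $E_*^c$ and with $\chi(\bar x)=1$. Put

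$$U_\theta=U+\theta\chi.\tag{5}$$

On the support of $\chi$, $\dot U$ has a negative maximum and $\dot\chi$ is bounded. Hence, for all sufficiently small $|\theta|$, we still have $\dot U_\theta<0$ on $E_*^c$.

Fix such a $\theta$ and let $s_n=U_\theta(x_n)$. This sequence has the limit point $U(\bar x)+\theta$, and the mean value theorem gives

$$\frac{s_{n+1}-s_n}{\alpha_{n+1}}=\dot U_\theta(x_n)+o(1).$$

Apply Lemma 1 and pass to a further subsequence along which $x_n$ converges. This yields $x\in L$ with $U_\theta(x)=U(\bar x)+\theta$ and $\dot U_\theta(x)\ge0$. The inequality forces $x\in E_*$, where $U_\theta=U$. Thus

$$U(\bar x)+\theta\in U(L\cap E_*)\quad\text{for all sufficiently small }|\theta|.$$

The set $U(E_*^c)$ also contains a neighborhood of $U(\bar x)$, because $E_*^c$ is open and $\nabla U(\bar x)\ne0$. So the intersection of the two sets has non-empty interior, a contradiction. ∎

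Lemma 1 is a discrete relative of the fluctuation lemma of [7], and its proof is a scalar form of the non-escape argument of [5], [10]. The function $V$ is a classical construction from converse Lyapunov theory [15]. The simplification comes from the choices (4) and (5), which I have not found in earlier convergence proofs. The penalty in (4) lets one frozen ODE control the entire sequence, even while $x_n$ is far from $\bar x$. The bump in (5) turns one non-equilibrium limit point into an interval of equilibrium values of $U$, without solving the slow ODE.

## III. Algorithms with Kushner-Clark Noise

A vanishing shift of the states reduces Kushner-Clark noise to the case of Section II. From now on, $(\gamma_n,w_n)$ stands for either $(\alpha_n,u_n)$ or $(\beta_n,v_n)$, and conditions on it are imposed on both pairs. Let

$$\tau_n(t)=\sup\Big\{j\ge n:\sum_{i=n+1}^j\gamma_i\le t\Big\},\qquad \lambda_\rho=\inf\{n\ge0:\max\{\|x_n\|,\|y_n\|\}>\rho\},$$

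where $\inf\emptyset=\infty$. The event on which the states are bounded is

$$\Lambda=\Big\{\sup_n\|x_n\|<\infty,\ \sup_n\|y_n\|<\infty\Big\}=\bigcup_{\rho=1}^\infty\{\lambda_\rho=\infty\}.$$

**A2:** For every $\rho,t\in[1,\infty)$,

$$\lim_{n\to\infty}\ \sup_{n\le j<\tau_n(t)}\Big\|\sum_{i=n+1}^j\gamma_iw_i\Big\|\,I_{\{\lambda_\rho\ge j\}}=0\quad w.p.1.$$

Take $t=3$ and integer $\rho$. Since $\gamma_n\to0$, A2 implies that, w.p.1 on $\Lambda$,

$$M_n:=\max\Big\{\Big\|\sum_{i=n+1}^j\gamma_iw_i\Big\|:\ j\ge n,\ \sum_{i=n+1}^j\gamma_i\le2\Big\}\to0.\tag{6}$$

The main theorem can now be stated and proved.

**Theorem 1:** Under A1 – A4, $d(x_n,E_*)\to0$ and $\|y_n-\psi(x_n)\|\to0$ w.p.1 on $\Lambda$.

A null set has empty interior, so A4(iii) supplies the hypothesis of Proposition 1(b). The theorem is therefore an immediate consequence of the next lemma.

**Lemma 2:** Proposition 1 remains true when the condition $u_n\to0$, $v_n\to0$ is replaced by (6).

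*Proof:* Put $n_0=0$, and let $n_{k+1}$ be the first $j$ with $\sum_{i=n_k+1}^j\gamma_i\ge1$. For large $k$, this sum is at most $2$. On each block $n_k<i\le n_{k+1}$, let $\bar w_i$ be the constant equal to the $\gamma$-weighted average of $w$ over the block. Put

$$\xi_n=\sum_{i=1}^n\gamma_i(w_i-\bar w_i).$$

Each complete block contributes zero to this sum. Hence, for large $k$ and $n_k<n\le n_{k+1}$, we have $\|\bar w_n\|\le M_{n_k}$ and $\|\xi_n\|\le2M_{n_k}$. Both sequences therefore tend to zero.

Do this for each of the two pairs, and subtract the respective $\xi_n$ from $x_n$ and $y_n$. The resulting sequences $\tilde x_n=x_n+o(1)$, $\tilde y_n=y_n+o(1)$ satisfy

$$\tilde x_{n+1}-\tilde x_n=\alpha_{n+1}\big(f(x_n,y_n)+\bar u_{n+1}\big)=\alpha_{n+1}\big(f(\tilde x_n,\tilde y_n)+o(1)\big),$$

$$\tilde y_{n+1}-\tilde y_n=\beta_{n+1}\big(g(x_n,y_n)+\bar v_{n+1}\big)=\beta_{n+1}\big(g(\tilde x_n,\tilde y_n)+o(1)\big).$$

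Proposition 1 applies to them. A vanishing shift changes neither $L$ nor the conclusions (a), (b). ∎

*Remark:* The proof of Theorem 1 uses only the continuity of $f$, $\psi$ and $\nabla U$. In A4(iii), empty interior is enough.

The splitting of Kushner-Clark noise used in Lemma 2 is known [14], and an elementary discrete-time convergence proof for one time scale appears in [9]. The shortest earlier route to Theorem 1 that I know combines [4, Chapter 6] with [1] and has four steps:

1. The interpolated states track $dx/dt=0$, $dy/dt=g(x,y)$ over bounded time intervals [1, Proposition 4.1].
2. Their limit set is consequently internally chain transitive [1, Theorem 5.7].
3. Every such set lies in the graph of $\psi$. This requires passing from stability for each $x$ to a property of the coupled system. In the more general setting of [8], a joint Lyapunov function is assumed for this purpose.
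4. The tracking argument is repeated on the slow scale. One concludes by a theorem on Lyapunov functions on chain transitive sets [1, Proposition 6.4], or by an analysis of excursions between level sets [5, Section 3.3]. These arguments assume that $U(E_*)$ has empty interior, so they must also be adapted to A4(iii).

In the present proof, the one-step estimate for (4) replaces the first three steps, and the one for (5) replaces the fourth.

## IV. Algorithms with Decomposable Noise

The hypothesis of Proposition 1(b) also holds whenever $U(x_n)$ converges, since $U(L)$ is then a single point. This observation removes A4(iii) under the second set of assumptions of [12]. Let $\{\mathcal F_n\}$ be any filtration to which the states and the noise are adapted, for instance the natural one.

**B1:** The step sizes tend to zero, $\sum_n\alpha_n=\sum_n\beta_n=\infty$, $\sum_n\beta_n^2<\infty$, $\alpha_n-\alpha_{n+1}=O(\alpha_n^2)$ and $\beta_n-\beta_{n+1}=o(\beta_n^2)$. Moreover, $\alpha_n=O(\beta_n^r)$ and $\sum_n\alpha_n^s<\infty$ for some $r\in(1,2)$, $s>1$ with $1/r+2s\le3$.

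**B2:** The noise has a decomposition

$$w_{n+1}=w_{1,n+1}+w_{2,n+1}+w_{3,n+1}-w_{3,n},\quad n\ge0.$$

For each $\rho\ge1$ there is $C_\rho<\infty$ such that, with $I_n=I_{\{\lambda_\rho>n\}}$ and for all $n\ge0$,

$$E(w_{1,n+1}I_n|\mathcal F_n)=0\ \ w.p.1,\qquad E(\|w_{j,n+1}\|^2I_n)\le C_\rho\ \ (j=1,3),$$

$$E(\|w_{2,n+1}\|^2I_n)\le C_\rho(\alpha_{n+1}+\beta_{n+1})^2.$$

**B3:** For each $x$, the ODE $dy/dt=g(x,y)$ has a globally exponentially stable equilibrium $\psi(x)$. Both $g$ and $\psi$ are differentiable with locally Lipschitz derivatives.

**B4:** Some differentiable $U:R^p\to R$ satisfies A4(i), (ii).

The stability constants in B3 may depend on $x$. Clearly, B3 implies A3 and B1 implies A1. Since $\alpha_n^2/\beta_n=O(\alpha_n^{2-1/r})$ and $2-1/r\ge2s-1>s$, B1 also gives

$$\sum_n\beta_n^2<\infty,\qquad\sum_n\frac{\alpha_n^2}{\beta_n}<\infty,\qquad\gamma_n-\gamma_{n+1}=O(\beta_n^2).\tag{7}$$

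For fixed $\rho$, the components in B2 may be taken to be adapted. If they are not, replace $w_{j,n}$ by $E(w_{j,n}I_{n-1}|\mathcal F_n)$ for $j=2,3$ and $n\ge1$, and then redefine

$$w_{1,n+1}=(w_{n+1}-w_{2,n+1}-w_{3,n+1}+w_{3,n})I_n,\quad n\ge1.$$

The tower property and Jensen's inequality preserve the zero conditional mean and the moment bounds, with a larger constant. The decomposition still holds on $\{\lambda_\rho>n\}$, which is all that is used below.

**Theorem 2:** Under B1 – B4, $d(x_n,E_*)\to0$ and $\|y_n-\psi(x_n)\|\to0$ w.p.1 on $\Lambda$.

Write $z_n=(x_n,y_n)$. The probabilistic part of the proof is the following estimate.

**Lemma 3:** Assume B1, B2, and fix $\rho\ge1$. Let $H$ be a deterministic locally Lipschitz function on $R^{p+q}$, with values in the same space as $w_n$. Then, w.p.1 on $\{\lambda_\rho=\infty\}$, both of the following series converge:

$$\sum_n\|z_{n+1}-z_n\|^2,\qquad\sum_n\gamma_{n+1}H^T(z_n)w_{n+1}.$$

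*Proof:* By (1), (2) and B2, $E(\|z_{n+1}-z_n\|^2I_n)=O(\beta_{n+1}^2)$. Summing expectations shows that, w.p.1 on $\{\lambda_\rho=\infty\}$,

$$\sum_n\Big(\|z_{n+1}-z_n\|^2+\beta_n\|w_{2,n}\|+\beta_n^2\|w_{3,n}\|^2\Big)<\infty.\tag{8}$$

Put $k_n=\gamma_{n+1}H(z_n)$. The partial sums of $\sum_{n\ge1}k_n^Tw_{1,n+1}I_n$ form an $L^2$-bounded martingale, so they converge w.p.1. On $\{\lambda_\rho=\infty\}$ we have $k_n=O(\beta_{n+1})$, so $\sum_nk_n^Tw_{2,n+1}$ converges by (8). Finally,

$$\sum_{n=1}^Nk_n^T(w_{3,n+1}-w_{3,n})=k_N^Tw_{3,N+1}-k_0^Tw_{3,1}+\sum_{n=1}^N(k_{n-1}-k_n)^Tw_{3,n}.$$

The first term on the right tends to zero by (8). By (7),

$$\|k_{n-1}-k_n\|=O\big(\beta_n(\beta_n+\|z_n-z_{n-1}\|)\big),$$

so the last sum converges absolutely by (7), (8) and the Cauchy-Schwarz inequality. ∎

*Proof of Theorem 2:* Fix an integer $\rho\ge1$ and work w.p.1 on $\{\lambda_\rho=\infty\}$. Lemma 3 with constant functions $H$ shows that $\sum_n\gamma_nw_n$ converges, so (6) holds. By Lemma 2,

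$$e_n:=y_n-\psi(x_n)\to0,$$

and it remains only to prove that $U(x_n)$ converges.

Let $A(x)$ be the Jacobian of $g(x,\cdot)$ at $\psi(x)$. By B3, the flow of this vector field satisfies $\|\phi_t(y)-\psi(x)\|\le Me^{-ct}\|y-\psi(x)\|$ for some $M,c>0$ depending on $x$. Linearizing at $y=\psi(x)$ gives $\|e^{tA(x)}\|\le Me^{-ct}$, so $A(x)$ is Hurwitz. The linear equation $A^T(x)Q+QA(x)=-3I$ therefore has a unique solution $Q(x)$, which is symmetric and continuous in $x$. Approximating $Q$ uniformly by polynomials gives a smooth symmetric matrix function $P$ with

$$A^T(x)P(x)+P(x)A(x)\le-2I,\qquad\|x\|\le\rho.$$

Define the deterministic function

$$W(x,y)=U(x)+(y-\psi(x))^TP(x)(y-\psi(x)).$$

Its gradient is locally Lipschitz. Since $g(z_n)=A(x_n)e_n+O(\|e_n\|^2)$, $e_n\to0$ and $\dot U\le0$, there is a constant $C$ such that, for large $n$,

$$\nabla_x^TW(z_n)f(z_n)=\dot U(x_n)+O(\|e_n\|)\le C\|e_n\|,$$

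$$\nabla_y^TW(z_n)g(z_n)\le-2\|e_n\|^2+O(\|e_n\|^3)\le-\|e_n\|^2.$$

Now use Taylor's formula and the inequality $C\alpha\|e\|-\beta\|e\|^2\le C^2\alpha^2/(4\beta)$. For a constant $C'$ and all large $n$, they give $W(z_{n+1})-W(z_n)\le\eta_n$, where

$$\eta_n=\frac{C^2\alpha_{n+1}^2}{4\beta_{n+1}}+\alpha_{n+1}\nabla_x^TW(z_n)u_{n+1}+\beta_{n+1}\nabla_y^TW(z_n)v_{n+1}+C'\|z_{n+1}-z_n\|^2.$$

By (7) and Lemma 3, $\sum_n\eta_n$ converges. The sequence $W(z_n)-\sum_{i<n}\eta_i$ is thus bounded and eventually non-increasing, so $W(z_n)$ converges. Since $e_n\to0$, $U(x_n)$ converges as well. ∎

*Remark:* B1 was used only through A1 and (7). For $\alpha_n=n^{-a}$, $\beta_n=n^{-b}$ with $1/2<b<a\le1$, the proof therefore needs only $2a-b>1$, whereas B1 forces $3a-b>2$.

The summation by parts in Lemma 3 is standard for noise of this form [2]. Composite Lyapunov functions such as $W$ come from singular perturbation theory [11]. They are used in [6], [13] for algorithms with a unique equilibrium, under global quadratic bounds. No such bounds are needed here, because Proposition 1(a) has already brought the states close to the graph of $\psi$, and Proposition 1(b) needs only the convergence of $U(x_n)$.
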